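# Wavelet mixed effect prediction when the design points are not observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian wavelet mixed effect model of Sobolev index $s>1/2$, the best linear unbiased predictor (BLUP) is computed from the responses and the design points. We determine when the design points can be dispensed with. They are assumed to be the quantiles of an unknown distribution function of Hölder regularity $\beta>1$, with density bounded away from zero and infinity. The fixed effects are bounded, and the smooth compactly supported wavelet and the variance parameters are known. Put $s^*=3/2+(\beta-1)/(2\beta+1)$.

For $s<s^*$, a predictor that sees only the ordered responses has asymptotically the same mean integrated squared error as the BLUP, constant included. For $s=s^*$ it has the same rate. For $s>s^*$ every such predictor loses a power of $n$, and this remains true for any Gaussian random effect whose reproducing kernel space is $H^s$. We obtain the minimax rate for $s\le\max(\beta,s^*)$. The positive result depends on the wavelet structure. At $s=1$ the error is of order $n^{-1/2}$, whereas it is at least of order $n^{-1/4}$ in the mixed model of the linear smoothing spline.

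*AMS subject classifications:* 62G08; 62G20; 62M20

*Keywords:* Wavelets; BLUP; Unobserved design; Time warping; Minimax lower bounds

## 1. Introduction and problem statement

Let

$$Y_i=f(t_i)+\sigma\varepsilon_i,\qquad t_i=H^{-1}(i/n),\qquad i=1,\dots,n, \tag{1}$$

where the $\varepsilon_i$ are independent standard normal variables and $H$ is a distribution function on $[0,1]$. In the wavelet mixed effect model of Angelini, De Canditiis and Leblanc [2] (see also [11]),

$$f=\mu+b^{1/2}z,\qquad z=\sum_{j\ge J}\sum_{k=0}^{2^j-1}2^{-js}\xi_{j,k}\psi_{j,k}. \tag{2}$$

Here $s>1/2$, the fixed effect $\mu$ lies in a coarse approximation space, and the $\xi_{j,k}$ are independent standard normal variables, independent of the errors.

It is shown in [2] that the BLUP $\hat f_\lambda$ of $f$ solves a regularization problem in the Sobolev space $H^s$, just as the smoothing spline does in its own mixed model [18]. The BLUP needs the points $t_i$. The fast approximation proposed in [2] needs $H$, which is taken there to be available.

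We ask whether this information is necessary. Call a predictor *blind* if it is a function of $(Y_1,\dots,Y_n)$ alone. It knows the order in which the responses were collected, but not where. For a deterministic unknown $f$ no blind estimator is consistent, because $(f,H)$ and $(f\circ H^{-1}\circ H_1,H_1)$ produce the same data.

Under (2) the answer is different. The mean integrated squared error (MISE) of the BLUP is of order $n^{-(2s-1)/(2s)}$. Let $H$ range over a Hölder class of order $\beta>1$ with $H'$ bounded above and below, and let $\mu$ be bounded. Suppose that $s$, $b$, $\sigma$ and a sufficiently smooth wavelet are known. We prove that blind predictors can reach the rate of the BLUP if and only if

$$s\le s^*=\frac32+\frac{\beta-1}{2\beta+1}. \tag{3}$$

When the inequality is strict, not even a constant factor is lost. On a range of $s$ that contains $(1/2,\max(\beta,s^*)]$, the minimax MISE of blind predictors is of order

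$$n^{-\frac{2s-1}{2s}}+n^{-\frac{3\beta}{s(2\beta+1)}}. \tag{4}$$

Informally, the trajectory of $z$ carries a record of the dyadic grid. Wavelet coefficients at different levels are uncorrelated on the true grid, and become correlated when the grid is shifted. About $M=n^{1/(2s)}$ coefficients stand above the noise, and a small shift $\Delta$ creates correlations of order $M\Delta$. The information on the shift is therefore of order $M^3$, so $H$ can be located more finely than the resolution $1/M$ of the BLUP.

Several lines of earlier work are related.

* Warped wavelet methods [12] allow an unknown design density, but the design points are observed.
* Kumar [13] reconstructs bandlimited functions from ordered samples at unknown renewal times. These times concentrate around the regular grid, so there is no systematic deformation to recover.
* Deformations of stationary processes have been estimated from one trajectory through local changes of scale [1,4,16]. Our first step is of this kind. Proposition 4.1 shows that scale information alone can fall short of the BLUP by a power of $n$.
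* The closest idea is due to Gardner [7] and Napolitano [15], who undo a time warp by restoring the periodicity of second moments. Our second step is a timing recovery loop of the type used in digital receivers [14]. The periodic structure of each level of (2), and the octave ripple of its averaged spectrum, go back to Wornell [19].

To our knowledge, these works contain neither a comparison with the predictor that knows the design nor a minimax rate such as (4).

Section 2 fixes the assumptions. Section 3 constructs the blind predictor, and Section 4 gives the lower bounds. All proofs are collected in Appendix A.

## 2. Wavelets and the mixed model

### 2.1. Wavelets on $[0,1]$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$. Let $\psi$ be a Daubechies wavelet of class $C^r$, where $r\ge s+1$ is an integer. Let $\{\varphi_{J,k},\psi_{j,k}\}$ be the associated boundary corrected orthonormal basis of $L_2[0,1]$. Denote by $V_j$ the approximation spaces and by $P_j$ their orthogonal projectors. We use the following standard facts [5,9].

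* The moments of $\psi$ of orders $0,\dots,r$ vanish, and $V_J$ contains the polynomials of degree at most $r$.
* The function $\psi_{j,k}$ is supported within $C2^{-j}$ of $k2^{-j}$, and $\|\psi_{j,k}^{(i)}\|_\infty\le C2^{j(i+1/2)}$ for $i\le r$. It equals $2^{j/2}\psi(2^j\cdot-k)$ unless $k$ is within a fixed distance of $0$ or $2^j$.
* For $0<\theta\le s$, the squared norm of $H^\theta[0,1]$ is equivalent to $\|P_Jg\|^2+\sum_{j,k}4^{j\theta}\langle g,\psi_{j,k}\rangle^2$. For noninteger $\theta$ in this range, the Hölder norm of $C^\theta$ is equivalent to $\|P_Jg\|+\sup_{j,k}2^{j(\theta+1/2)}|\langle g,\psi_{j,k}\rangle|$.

The wavelet form of the $H^s$ norm is denoted $\|\cdot\|_{\mathscr H}$. Its reproducing kernel is $K^0+K^1$, where $K^0$ is the kernel of $P_J$ and $K^1$ is the covariance of $z$.

### 2.2. Designs and the BLUP

As in [2], $n=2^N$. Fix $\beta>1$, $R>0$ and $0<h_1<1<h_2$. Let $\mathscr D$ be the set of functions $H$ such that

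$$H(0)=0,\qquad H(1)=1,\qquad h_1\le h=H'\le h_2,$$

and whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. Put $G=H^{-1}$. Both $H$ and $G$ have bounded $C^\beta$ norms.

The unknown parameters are $H\in\mathscr D$ and $\mu\in V_J$ with $\|\mu\|\le R$. Everything else is known. The MISE of a predictor $\hat g$ is $\mathbb E\|\hat g-f\|^2$, where the expectation covers both $z$ and the errors.

By Theorems 3.1 and 4.2 of [2], the BLUP $\hat f_\lambda$ is the minimizer over $H^s$ of

$$\frac1n\sum_{i=1}^n(Y_i-g(t_i))^2+\lambda\|g-P_Jg\|_{\mathscr H}^2,\qquad \lambda=\frac{\sigma^2}{nb}. \tag{5}$$

Define $M=2^m$ by $M\le n^{1/(2s)}<2M$, and set

$$\rho=\frac{\beta-1}{2\beta+1},\qquad \alpha=\min(\beta-1,1),\qquad \delta=M^{1/2-s},\qquad \Delta=M^{-1-\rho}.$$

Then $2\rho<\alpha$, and $\delta^2$ and $\Delta^2$ have the orders of the two terms of (4). The upper bounds require

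$$\tfrac12<s<\beta+\tfrac12-\rho. \tag{6}$$

This holds whenever $1/2<s\le\max(\beta,s^*)$, because $\rho<1/2$ and $2\rho<\beta-1$.

All statements are for large $n$, with positive constants $c,C$ independent of $n,\mu,H$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(n^{-D})$ for every $D$, uniformly in $\mu$ and $H$.

## 3. Prediction without the design

### 3.1. A statistic that detects the dyadic grid

**Lemma 3.1.** *There are integers $p\ge1$ and $k_0$ such that $g_1=2^{p/2}\psi(2^p\cdot-k_0)$ satisfies $\int_{\mathbb R}\psi'g_1\ne0$.*

See Section A.1 for the proof.

Put $g_0=\psi$ and $\gamma=b(1-4^{-ps})\int\psi'g_1$. Let $\bar Y$ be the step function equal to $Y_i$ on $((i-1)/n,i/n]$. With $g^{u,v}(y)=M^{1/2}v^{-1}g(M(y-u)/v)$, define

$$A_\iota(u,v)=M^s\langle\bar Y,g_\iota^{u,v}\rangle\quad(\iota=0,1),\qquad Z(u,v)=\gamma^{-1}A_0(u,v)A_1(u,v).$$

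We use these statistics only at *admissible* pairs, those with $h_1/2\le v\le2h_2$ and $C_0/M\le u\le1-C_0/M$. The constant $C_0$ is large enough to keep all the supports that occur below inside $[0,1]$ and away from the boundary wavelets of levels $m$ and higher.

If $v$ is close to $h(G(u))$ and $MG(u)$ is close to an integer $k$, then $Z(u,v)$ is a noisy measurement of $MG(u)-k$. Lemmas A.2 and A.3 make this precise.

### 3.2. Reconstruction of the design

*Step 1: the local density.* With $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$, let

$$\Theta(y)=\frac1{2\pi}\int|\hat\psi(\omega)|^2|\hat\psi(y\omega)|^2d\omega,\qquad c_\psi=\int_0^\infty y^{2s-1}\Theta(y)\,dy.$$

The smoothness and vanishing moments of $\psi$ give $\Theta(y)\le C\min(1,y^{-2r-1})$, so $0<c_\psi<\infty$.

Cut $[0,1]$ into $2^{\lfloor m/2\rfloor}$ equal intervals. For each interval $U$ other than the first and the last, compute

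$$E_U=\frac1{|U|}\int_U\int_1^2\Big(A_0(u,v)^2-\frac{\sigma^2M^{2s}}{nv}\Big)v^{-2s}\,dv\,du.$$

For $u\in U$, let $\hat v(u)$ be the number $v\in[h_1,h_2]$ for which $bc_\psi v^{1-2s}$ is nearest to $E_U$. On each of the two end intervals, use the neighbouring value.

*Step 2: following the grid.* Let $\kappa=\kappa(s,\beta)>0$ be the small number fixed in (A.2). Put $L=\lceil M^{4\kappa}\rceil$ and $Q=\lfloor M/L\rfloor-1$. Start from $u_1=\hat v(0)L/M$, and for $1\le q<Q$ set

$$v_q=\hat v(u_q),\qquad u_{q+1}=u_q+\frac{v_q}M\Big(L-\frac1L\sum_{l=0}^{L-1}Z\big(u_q+lv_q/M,\,v_q\big)\Big). \tag{7}$$

Each $u_q$ and $v_q$ is rounded to a multiple of $M^{-2}$ before it is used. Let $\tilde H$ be the polygon through $(0,0)$, the points $(qL/M,u_q)$ for $1\le q\le Q$, and $(1,1)$. If (7) meets a pair that is not admissible, or if a slope falls outside $[h_1/2,2h_2]$, take $\tilde H(t)=t$.

If $s\le3/2$, put $\hat H=\tilde H$ and stop.

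*Step 3: refinement for $s>3/2$.* This is a minimum distance selection in the spirit of [20]. By the entropy bound for Hölder balls [9], $\mathscr D$ has a $\Delta$-net $\mathscr N\subset\mathscr D$ in the uniform norm with

$$\log|\mathscr N|\le C\Delta^{-1/\beta}=CM^{1-2\rho}.$$

Let $k$ run over the integers in $[C_0/h_1,M-C_0/h_1]$. For vectors indexed by these integers, write $\langle w,w'\rangle_M=M^{-1}\sum_kw_kw'_k$, with norm $|\cdot|_M$. Define

$$Z_k(F)=Z\big(F(k/M),F'(k/M)\big),\qquad w_k(F,F_1)=M(F-F_1)(k/M).$$

Let $\mathscr N_0=\{F\in\mathscr N:\|F-\tilde H\|_\infty\le2M^{-1-\kappa}\}$, and let $\hat H$ minimize over $\mathscr N_0$ the criterion

$$\Gamma(F)=\max_{F_1\in\mathscr N_0}\frac{\langle w(F,F_1),Z(F)\rangle_M}{|w(F,F_1)|_M+M^{-\rho}}.$$

If $\mathscr N_0$ is empty, take $\hat H(t)=t$.

In all cases the reconstructed design is $\hat t_i=\hat H^{-1}(i/n)$.

**Proposition 3.1.** *Assume the setting of Section 2 and (6). Then, w.o.p.,*

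$$\max_i|\hat t_i-t_i|\le CM^{-1-\kappa}.$$

*If $s>3/2$, then also $n^{-1}\sum_i(\hat t_i-t_i)^2\le C\Delta^2$ w.o.p.*

### 3.3. The blind predictor

Let $\check f$ be the minimizer of (5) with $\hat t_i$ in place of $t_i$. The same responses serve to reconstruct the design and to predict.

**Theorem 3.1.** *Assume the setting of Section 2 and (6). Uniformly in $\mu$ and $H$, we have $MISE(\hat f_\lambda)\le Cn^{-(2s-1)/(2s)}$ and*

$$\mathbb E\|\check f-\hat f_\lambda\|^2\le C\Big(n^{-\frac{2s-1}{2s}-c}+n^{-\frac{3\beta}{s(2\beta+1)}}\Big).$$

Both results are proved in Section A.1.

## 4. Lower bounds

The lower bounds hold for a wider family of random effects. Let $z^\circ$ be a centered Gaussian process whose covariance $K^\circ$ satisfies

$$c_1K^1\preceq K^\circ\preceq c_2(K^0+K^1) \tag{8}$$

for some $c_1,c_2>0$, in the order of positive semidefinite kernels. The process $z$ qualifies. By Aronszajn's inclusion theorem [3], so does every centered Gaussian process whose reproducing kernel space is $H^s[0,1]$, for example a Matérn process of smoothness $s-1/2$.

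**Theorem 4.1.** *Assume the setting of Section 2, with $z$ replaced by a process satisfying (8).*

(i) *For $s>1/2$ and each $\mu,H$, every predictor has MISE at least $cn^{-(2s-1)/(2s)}$, even if it knows $\mu$ and $H$.*

(ii) *For $s>3/2$ and $\bar\beta=\max(\beta,s-1/2)$, every blind predictor $\hat g$ satisfies*

$$\sup_{\mu,H}MISE(\hat g)\ge c\,n^{-\frac{3\bar\beta}{s(2\bar\beta+1)}}.$$

**Corollary 4.1.** *Assume the setting of Section 2.*

(i) *Under (6), the minimax MISE of blind predictors has the order (4), and $\check f$ attains it. In particular, $\check f$ has the rate of the BLUP for $1/2<s\le s^*$.*

(ii) *For $1/2<s<s^*$, uniformly in $\mu$ and $H$,*

$$MISE(\check f)/MISE(\hat f_\lambda)=1+\mathcal O(n^{-c}).$$

(iii) *For $s>s^*$, every blind predictor $\hat g$ satisfies*

$$\sup_{\mu,H}MISE(\hat g)\ge n^{c}\sup_{\mu,H}MISE(\hat f_\lambda).$$

*This also holds for every random effect satisfying (8).*

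**Remark 4.1.** The threshold $s^*$ increases from $3/2$ to $2$ as $\beta$ goes from $1$ to $\infty$. Thus any Hölder continuity of $h$ suffices when $s\le3/2$, and no finite order of smoothness suffices when $s\ge2$. The design assumption of [2] is $h\in H^{s-1}$. For $s>1$ its Hölder counterpart is $\beta=s$, and (3) then reads $s\le(3+\sqrt{13})/4\approx1.65$.

The last result shows that the upper bounds do not follow from the regularity of the random effect alone. The Wiener process is the random effect of the linear smoothing spline and corresponds to $s=1$. With a known design it can be predicted at the rate $n^{-1/2}$, which $\check f$ attains in the wavelet model without the design.

**Proposition 4.1.** *Let $z$ in (2) be replaced by a Wiener process, and let $\mu=0$. For every $\beta>1$, every blind predictor satisfies $\sup_{H\in\mathscr D}MISE\ge cn^{-1/4}$.*

These three results are proved in Section A.2.

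## 5. Conclusions

Wavelet and spline mixed models lead to equivalent penalties, but they carry different information about the design. Under the assumptions of Section 2, the wavelet model makes the design points asymptotically redundant for $s<s^*$. For $s>s^*$, no Gaussian model with the same reproducing kernel space can do so.

The results are asymptotic and rely on the wavelet being correctly specified. Steps 1 and 2 are explicit, but Step 3 searches a very large net and is not proposed as a practical algorithm. We have not determined the constant at $s=s^*$, or the exact rate when (6) fails.

## Appendix A

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** In this proof the wavelets are those of $L_2(\mathbb R)$. Suppose that $\psi'$ is orthogonal to all wavelets of levels $j\ge1$. Then so are its integer translates. By dilation and integration by parts, $\psi'$ is also orthogonal to all levels $j\le-1$.

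Hence $\psi'$ is a combination of integer translates of $\psi$, and the combination is finite because the supports are compact. This gives $i\omega\hat\psi(\omega)=P(\omega)\hat\psi(\omega)$ for a trigonometric polynomial $P$. Since $\hat\psi$ is a nonzero entire function, $P(\omega)=i\omega$, which is impossible. □

For an admissible pair $(u,v)$, put $x=G(u)$ and $a=vG'(u)$. Let $\bar\varepsilon$ be the step function built from the errors. Define

$$A_\iota^*(u,v)=b^{1/2}M^s\langle z,g_\iota^{x,a}\rangle+\sigma M^s\langle\bar\varepsilon,g_\iota^{u,v}\rangle,\qquad Z^*=\gamma^{-1}A_0^*A_1^*.$$

The $A_\iota^*$ are centered Gaussian variables. If $\Pi$ is the orthogonal projector on step functions of mesh $1/n$, then

$$\operatorname{Cov}(\langle\bar\varepsilon,\phi\rangle,\langle\bar\varepsilon,\tilde\phi\rangle)=n^{-1}\langle\Pi\phi,\Pi\tilde\phi\rangle. \tag{A.1}$$

**Lemma A.1.** (i) *Let the functions $\phi_k$ be orthogonal to polynomials of degree at most $r$, and supported in intervals $I_k\subset[0,1]$ of length $\mathcal O(1/M)$ with bounded overlap. Then*

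$$M^{2s}\operatorname{Var}\Big\langle z,\sum_k\phi_k\Big\rangle\le C\sum_k\|\phi_k\|^2.$$

(ii) *Let $(u_k,v_k)$ be deterministic admissible pairs, with the $u_k$ at least $h_1/(2M)$ apart. For deterministic weights $w_k$, let $S=\sum_kw_k(A_\iota^*A_{\iota'}^*)(u_k,v_k)$. Then, for $y>0$,*

$$P\Big(|S-\mathbb ES|>C\Big[\Big(y\sum_kw_k^2\Big)^{1/2}+y\max_k|w_k|\Big]\Big)\le2e^{-y}.$$

**Proof.** We have $\operatorname{Var}\langle z,\phi\rangle\le\sup\{\langle g,\phi\rangle^2:\|g\|_{\mathscr H}\le1\}$. The Bramble–Hilbert inequality, valid also for fractional orders [6], says that $g$ is within $C|I|^s|g|_{H^s(I)}$ in $L_2(I)$ of a polynomial of degree less than $s$. Here $|g|_{H^s(I)}$ is the Sobolev–Slobodeckij seminorm. Hence

$$|\langle g,\phi_k\rangle|\le CM^{-s}|g|_{H^s(I_k)}\|\phi_k\|.$$

Since $\sum_k|g|^2_{H^s(I_k)}\le C\|g\|_{\mathscr H}^2$, the Cauchy–Schwarz inequality gives (i).

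By (i), (A.1) and $M^{2s}\le n$, the covariance matrix of all the variables $A_\iota^*(u_k,v_k)$ has bounded operator norm. Thus $S$ is a quadratic form in independent standard normal variables, with Hilbert–Schmidt norm at most $C(\sum w_k^2)^{1/2}$ and operator norm at most $C\max|w_k|$. Part (ii) is then the Hanson–Wright inequality [17]. □

**Lemma A.2.** *Under (6) there is $\nu\in(0,2s-1)$, with $\nu>\rho$ if $s>3/2$, such that w.o.p.*

$$|A_\iota A_{\iota'}-A_\iota^*A_{\iota'}^*|\le M^{-\nu}$$

*for all admissible pairs and all $\iota,\iota'$ simultaneously.*

**Proof.** Take $\eta>0$ small, with $s'=s-1/2-\eta$ positive and not an integer. The variable $\sup_{j,k}2^{-j\eta}|\xi_{j,k}|$ has finite moments of every order, so $\|f\|_{C^{s'}}\le M^\eta$ w.o.p. On this event, the vanishing moments bound the first term of $A_\iota^*$ by $CM^{2\eta}$.

By a union bound, w.o.p. the integral of $\bar\varepsilon$ over every interval of length $\mathcal O(1/M)$ is at most $C(nM)^{-1/2}\log n$ in absolute value. Integration by parts then bounds the second term of $A_\iota^*$ by $C\log n$. So $|A_\iota^*|\le CM^{2\eta}$ uniformly.

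Write $y=u+vw/M$ and $\Lambda(y)=x+G'(u)(y-u)$. The contribution of $\mu$ is $M^s\langle\mu,g_\iota^{x,a}\rangle=\mathcal O(M^{s-1/2-r})$. Therefore

$$A_\iota-A_\iota^*=M^{s-1/2}\int\big[f(G(\lceil ny\rceil/n))-f(\Lambda(y))\big]g_\iota(w)\,dw+\mathcal O(M^{-3/2}).$$

On the support of $g_\iota$ we have $G(y)-\Lambda(y)=\mathcal O(M^{-1-\alpha})$ and $G(\lceil ny\rceil/n)-G(y)=\mathcal O(M^{-2s})$.

If $s\le3/2$, then $s'<1$, and the first term is $\mathcal O(M^{2\eta-s'\min(\alpha,2s-1)})$.

If $s>3/2$, take $s'>1$. Replacing $\lceil ny\rceil/n$ by $y$ costs $\mathcal O(M^{\eta-s-1/2})$. Let $T$ be the Taylor polynomial of $f$ at $x$ of degree $\lfloor s'\rfloor$. The remaining expression has three parts.

* On the relevant interval $|(f-T)'|\le CM^{\eta+1-s'}$, so $f-T$ contributes $\mathcal O(M^{2\eta-\alpha})$.
* The polynomial $T\circ\Lambda$ contributes zero.
* The function $T\circ G$ has $C^\beta$ norm $\mathcal O(M^\eta)$. By the vanishing moments it contributes $\mathcal O(M^{\eta+s-1/2-\min(\beta,r+1)})$.

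At $\eta=0$ all the exponents are negative. When $s>3/2$ they are less than $-\rho$, by (6). The lemma follows on multiplying by $CM^{2\eta}$ and taking $\eta$ small. □

We now fix

$$\kappa=\tfrac18\min(\nu,\rho,1/5). \tag{A.2}$$

**Lemma A.3.** *Let $(u,v)$ be admissible, and write $MG(u)=k+\tau$ with $k$ an integer and $|\tau|\le1$. Then*

$$\mathbb EZ^*(u,v)=\tau+\mathcal O(\tau^2+|a-1|+M^{-\nu}).$$

*The noise term of $A_0^*$ has variance $\sigma^2M^{2s}/(nv)+\mathcal O(M^{-\nu})$.*

**Proof.** The functions $g_0^{u,v}$ and $g_1^{u,v}$ are orthogonal, with squared norm $1/v$. Also $\|(I-\Pi)g_\iota^{u,v}\|\le CM/n\le CM^{-\nu}$. By (A.1), this proves the last assertion and shows that the noise contributes $\mathcal O(M^{-\nu})$ to $\mathbb EZ^*$.

The functions $\phi_\iota=g_\iota^{k/M,1}$ are the basis elements $\psi_{m,k}$ and $\psi_{m+p,2^pk+k_0}$. They are orthogonal eigenfunctions of $M^{2s}K^1$, with eigenvalues $1$ and $4^{-ps}$. Put $e_\iota=g_\iota^{x,a}-\phi_\iota$. Since $\psi\in C^2$, we have in $L_2$

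$$e_\iota=-\tau M^{1/2}g_\iota'(M\cdot-k)+\mathcal O(\tau^2+|a-1|).$$

By Lemma A.1(i), $M^{2s}\operatorname{Var}\langle z,e_\iota\rangle=\mathcal O(\tau^2+|a-1|^2)$. Hence, up to $\mathcal O(\tau^2+|a-1|)$,

$$M^{2s}\,\mathbb E\langle z,g_0^{x,a}\rangle\langle z,g_1^{x,a}\rangle=\langle\phi_0,e_1\rangle+4^{-ps}\langle e_0,\phi_1\rangle=-\tau\int g_0g_1'-4^{-ps}\tau\int g_0'g_1.$$

After an integration by parts, the right side equals $\tau\gamma/b$. □

**Proof of Proposition 3.1.** *Analysis of Step 1.* We show that w.o.p.

$$\sup_u|\hat v(u)G'(u)-1|\le CM^{-8\kappa}. \tag{A.3}$$

Let $E_U^*$ be $E_U$ with $A_0^*$ in place of $A_0$. By Lemma A.2, $E_U-E_U^*=\mathcal O(M^{-\nu})$ w.o.p.

The variable $E_U^*$ is an integral, over $v$ and an offset in $[0,1/M)$, of averages over $M|U|\asymp M^{1/2}$ points spaced $1/M$ apart. By Lemma A.1(ii) and Minkowski's inequality, the $L_q$ norm of $E_U^*-\mathbb EE_U^*$ is at most $C_qM^{-1/4}$ for each finite $q$. So w.o.p. $|E_U^*-\mathbb EE_U^*|\le M^{-1/5}$ for all $U$.

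To compute the mean, put

$$W(x,a)=M^{2s}\operatorname{Var}\langle z,\psi^{x,a}\rangle=\sum_{j\ge J}(M2^{-j})^{2s}\sum_k\langle\psi^{x,a},\psi_{j,k}\rangle^2.$$

By Lemma A.1(i), $W$ is bounded and Lipschitz in $a$. Fix $u_0\in U$. Since $G'$ varies by $\mathcal O(M^{-\alpha/2})$ on $U$, we may freeze $a=vG'(u_0)$ and average uniformly over $x\in G(U)$, with an error of that order.

By the vanishing moments, a level $j\le m$ contributes $\mathcal O((M2^{-j})^{2s-2r-1})$ to $W$. The levels with $2^j\le M^{3/4}$ therefore contribute $\mathcal O(M^{-3/4})$ in total.

At the other levels no boundary wavelet is involved, because $G(U)$ is at distance at least $cM^{-1/2}$ from the endpoints. The inner sum is then a nonnegative function of $x$ with period $2^{-j}$. By Plancherel's identity, its mean over a period is $a^{-1}\Theta(M2^{-j}/a)$. Its mean over $G(U)$ differs from this by a factor $1+\mathcal O(M^{-1/4})$. Using the decay of $\Theta$ to complete the sum, the average of $W$ is

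$$a^{2s-1}\sum_{i\in\mathbb Z}(2^i/a)^{2s}\Theta(2^i/a)+\mathcal O(M^{-1/4}).$$

Multiply by $v^{-2s}$ and integrate over $[1,2]$. The ranges of the variables $2^i/a$ tile $(0,\infty)$, so

$$\mathbb EE_U^*=bc_\psi G'(u_0)^{2s-1}+\mathcal O(M^{-\nu}+M^{-\alpha/2}+M^{-1/4}).$$

As $8\kappa\le\rho<\alpha/2$, this proves (A.3) on the inner intervals. Hölder continuity of $G'$ extends it to the end intervals.

*Analysis of Step 2.* After rounding, there are only $\mathcal O(M^4)$ possible pairs $(u_q,v_q)$ that give admissible arguments in (7). Apply Lemma A.1(ii) with $y=\log^2M$ to each of them, and use Lemma A.2. W.o.p., for all these pairs, the average of $Z$ in (7) is within $CM^{-2\kappa}\log M$ of the corresponding average of the deterministic function $\mathbb EZ^*$. We work on this event and on (A.3).

Put $\tau_q=MG(u_q)-qL$. We prove by induction that $|\tau_q|\le M^{-3\kappa/2}$. By (A.3), $\tau_1=\mathcal O(LM^{-8\kappa})=\mathcal O(M^{-4\kappa})$.

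Suppose the bound holds for some $q<Q$. By (A.3) and Hölder continuity, $v_qG'=1+\mathcal O(M^{-8\kappa})$ within distance $\mathcal O(L/M)$ of $u_q$. Since $L\le qL\le M-2L$, the pairs $(u_q+yv_q/M,v_q)$ with $0\le y\le L+1$ are admissible, and

$$MG(u_q+yv_q/M)=qL+y+\tau_q+\mathcal O(M^{-4\kappa}). \tag{A.4}$$

By Lemma A.3, the average of $Z$ in (7) equals $\tau_q+\mathcal O(\tau_q^2+M^{-2\kappa}\log M)$. Apply (A.4) with $y$ equal to $L$ minus this average. It gives

$$|\tau_{q+1}|\le C(\tau_q^2+M^{-2\kappa}\log M)\le M^{-3\kappa/2},$$

which completes the induction.

Thus $|u_q-H(qL/M)|\le h_2M^{-1-3\kappa/2}$ for all $q$, and the slopes of the polygon lie in $[h_1/2,2h_2]$. Linear interpolation of $H$ adds an error $\mathcal O((L/M)^{1+\alpha})=\mathcal O(M^{-1-8\kappa})$. Hence w.o.p.

$$\|\tilde H-H\|_\infty\le M^{-1-\kappa}. \tag{A.5}$$

Since $\hat H(\hat t_i)=H(t_i)$, we always have

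$$|\hat t_i-t_i|\le C|(\hat H-H)(t_i)|. \tag{A.6}$$

This proves the proposition for $s\le3/2$.

*Analysis of Step 3.* Let $s>3/2$, so that $\nu>\rho$. On (A.5), the set $\mathscr N_0$ contains an element $F_0$ with $\|F_0-H\|_\infty\le\Delta$. It is contained in the deterministic set

$$\mathscr N_1=\{F\in\mathscr N:\|F-H\|_\infty\le3M^{-1-\kappa}\}.$$

With (A.6), this already gives the first assertion.

Cut $[0,1]$ into equal intervals $I$ of length $\ell\asymp M^{2\rho-1}$. Then $\ell^\beta\asymp\Delta$ and $M\ell\to\infty$. Let $g=F-H$ with $F\in\mathscr N_1$. On $I$, the function $g$ is within $C\ell^\beta$ of a Taylor polynomial of bounded degree, and their derivatives are within $C\ell^{\beta-1}$. Equivalence of norms on such polynomials yields

$$\sup_I\big(g^2+\ell^2g'^2\big)\le C\Big(\frac1{M\ell}\sum_{k/M\in I}g(k/M)^2+\Delta^2\Big). \tag{A.7}$$

The boundedly many indices omitted at the endpoints do not affect this inequality.

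Put $d_k=Mg(k/M)$, so that $|d_k|\le3M^{-\kappa}$. Summing (A.7) gives

$$|(g'(k/M))_k|_M\le CM^{-2\rho}(|d|_M+M^{-\rho}).$$

Apply Lemma A.3 at $(F(k/M),F'(k/M))$. By the mean value theorem, $\tau=\omega_kd_k$ with $\omega_k\in[1/h_2,1/h_1]$. Also $|a-1|\le C(|g'(k/M)|+M^{-\alpha})$. The vector $\bar Z(F)$ of the means of $Z^*$ at these pairs therefore satisfies

$$\bar Z_k(F)=\omega_kd_k+e_k,\qquad |e|_M\le C(M^{-\kappa}|d|_M+M^{-\rho}). \tag{A.8}$$

For $F,F_1\in\mathscr N_1$, the weights $w=w(F,F_1)$ are bounded by one. Use Lemma A.1(ii) with $y=2\log|\mathscr N|+\log^2M\le CM^{1-2\rho}$, together with Lemma A.2. W.o.p., for all such pairs,

$$|\langle w,Z(F)-\bar Z(F)\rangle_M|\le CM^{-\rho}(|w|_M+M^{-\rho}). \tag{A.9}$$

For $F_0$ we have $|d|_M\le M^{-\rho}$. So (A.8) and (A.9) give $\Gamma(\hat H)\le\Gamma(F_0)\le CM^{-\rho}$.

Now take $F=\hat H$ and $w=w(\hat H,F_0)$, for which $|w-d|_M\le M^{-\rho}$. By (A.8), (A.9) and the bound on $\Gamma(\hat H)$,

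$$h_2^{-1}|w|_M^2-C|w|_M(M^{-\kappa}|w|_M+M^{-\rho})\le\langle w,\bar Z(\hat H)\rangle_M\le CM^{-\rho}(|w|_M+M^{-\rho}).$$

It follows that $|w|_M$ and $|d|_M$ are $\mathcal O(M^{-\rho})$. Each $I$ contains $\mathcal O(n\ell)$ design points, so (A.7) gives $n^{-1}\sum_i(\hat H-H)(t_i)^2\le C\Delta^2$. We conclude by (A.6). □

**Proof of Theorem 3.1.** *Sampling inequalities.* Write $\langle y,y'\rangle_n=n^{-1}\sum_iy_iy_i'$, with norm $|\cdot|_n$, and $g(\underline t)=(g(t_i))_i$. Fix $\theta\in(1/2,\min(s,1))$ and put

$$\|g\|_*^2=\|g\|^2+M^{-2s}\|g\|_{\mathscr H}^2.$$

The wavelet characterization gives $\|g\|_{H^\theta}\le CM^\theta\|g\|_*$.

Both $\underline t$ and $\underline{\hat t}$ always have spacings between $c/n$ and $C/n$. By Sobolev embedding, the oscillation of $g$ on an interval $I$ is at most $C|I|^{\theta-1/2}|g|_{H^\theta(I)}$. Summing over a cover of bounded overlap shows that, for either design and any $\ell\ge1/n$,

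$$\frac1n\sum_i\sup_{|t-t_i|\le\ell}|g(t)-g(t_i)|^2\le C(M\ell)^{2\theta}\|g\|_*^2. \tag{A.10}$$

Take $\ell=C/n$ and compare $g$ with its step interpolant. Since $M/n\to0$ and $\lambda\asymp M^{-2s}$, we get for either design

$$|g(\underline t)|_n^2+\lambda\|g-P_Jg\|_{\mathscr H}^2\asymp\|g\|_*^2. \tag{A.11}$$

In particular, both minimizers exist and are unique, and their $L_2$ norms are at most $C|\underline Y|_n$.

*The noise.* Let $\Pi_l$ average a vector over $2^l$ equal blocks of consecutive indices. Put $f_m=P_mf$ and

$$\Xi=\delta^{-1}\big(\|f-f_m\|+|(f-f_m)(\underline t)|_n+M^{-s}\|f_m\|_{\mathscr H}\big)+\max_{0\le l\le N}(n2^{-l})^{1/2}|\Pi_l\underline\varepsilon|_n.$$

We have $\sup_t\mathbb E(f-f_m)(t)^2\le C\delta^2$ and $\mathbb E\|f_m\|_{\mathscr H}^2\le CM$. The variable $n|\Pi_l\underline\varepsilon|_n^2$ is chi-squared with $2^l$ degrees of freedom, so the squared maximum has mean at most $1+\sum_l2^{(1-l)/2}$. Thus $\mathbb E\Xi^2\le C$.

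Let $y$ be $g(\underline t)$ or $g(\underline{\hat t})-g(\underline t)$. By (A.10), $|y-\Pi_ly|_n\le C(M2^{-l})^\theta\|g\|_*$. Moreover,

$$\langle\underline\varepsilon,y\rangle_n=\langle\Pi_l\underline\varepsilon,y\rangle_n+\sum_{l'=l}^{N-1}\langle(\Pi_{l'+1}-\Pi_{l'})\underline\varepsilon,\;y-\Pi_{l'}y\rangle_n.$$

Since $\theta>1/2$, it follows that for every $l\le N$,

$$|\langle\underline\varepsilon,y\rangle_n|\le C\,\Xi\,(2^l/n)^{1/2}\big(|y|_n+(M2^{-l})^\theta\|g\|_*\big). \tag{A.12}$$

This inequality is pathwise, so $g$ and $\underline{\hat t}$ may depend on the data.

*The BLUP.* Put $e=\hat f_\lambda-f_m$. The normal equations of (5), together with (A.11), give

$$c\|e\|_*^2\le\langle\underline Y-f_m(\underline t),e(\underline t)\rangle_n+\lambda\|f_m\|_{\mathscr H}\|e\|_{\mathscr H}.$$

By (A.12) with $l=m$, the right side is at most $C\Xi\delta\|e\|_*$. Therefore

$$\|e\|_*\le C\Xi\delta,\qquad MISE(\hat f_\lambda)\le C\delta^2. \tag{A.13}$$

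This argument does not use (6). It also applies under (8), because $\mathbb E\Xi^2\le C$ only requires an upper bound on the covariance.

*Change of design.* Put $d=\check f-\hat f_\lambda$. Testing the two sets of normal equations against $d$ and subtracting gives

$$c\|d\|_*^2\le\langle\hat f_\lambda(\underline t)-\hat f_\lambda(\underline{\hat t}),d(\underline{\hat t})\rangle_n+\langle\underline Y-\hat f_\lambda(\underline t),d(\underline{\hat t})-d(\underline t)\rangle_n.$$

On the event of Proposition 3.1, (A.10) yields $|g(\underline{\hat t})-g(\underline t)|_n\le CM^{-\kappa\theta}\|g\|_*$ for all $g$. Here $M^{1+\kappa}\le n$, because $\kappa<2s-1$. Writing $\hat f_\lambda=f_m+e$, we bound the first term by

$$C\big(\|f_m'\|_\infty|\underline{\hat t}-\underline t|_n+M^{-\kappa\theta}\Xi\delta\big)\|d\|_*.$$

In the second term, $\underline Y-\hat f_\lambda(\underline t)$ is $\sigma\underline\varepsilon$ plus a vector of norm at most $C\Xi\delta$. Apply (A.12) to the noise with $2^l\asymp M^{1+\kappa}$. Altogether,

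$$\|d\|_*\le C\big(\|f_m'\|_\infty|\underline{\hat t}-\underline t|_n+M^{-\kappa(\theta-1/2)}\Xi\delta\big).$$

Finally, $\|f_m'\|_\infty\le C(1+\sum_{j<m}2^{j(3/2-s)}\max_k|\xi_{j,k}|)$.

* If $s\le3/2$, its second moment is $\mathcal O(M^{3-2s}\log^3M)$. With $|\underline{\hat t}-\underline t|_n\le CM^{-1-\kappa}$, the contribution to $\mathbb E\|d\|^2$ is $\mathcal O(\delta^2M^{-2\kappa}\log^3M)$.
* If $s>3/2$, its second moment is bounded. With $|\underline{\hat t}-\underline t|_n\le C\Delta$, the contribution is $\mathcal O(\Delta^2)$.

Outside the event of Proposition 3.1 we use $\|d\|\le C|\underline Y|_n$. This bound has a bounded fourth moment, so the exceptional event contributes less than any power of $1/n$. □

### A.2. Proofs for Section 4

**Proof of Theorem 4.1.** By (8), we may write $z^\circ=c_1^{1/2}z+z_1$, with $z_1$ centered, Gaussian and independent of $z$.

(i) Reveal $z_1$ and all the $\xi$'s except $\xi_{m,k}$. Since $\sum_i\psi_{m,k}(t_i)^2\le Cn$, the conditional variance of $\langle f,\psi_{m,k}\rangle$ given this information and the data is at least

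$$\big(M^{2s}/(bc_1)+Cn/\sigma^2\big)^{-1}\ge cM^{-2s}.$$

Summing over the $M$ values of $k$ gives $c\delta^2$.

(ii) We use the integration by parts behind the van Trees inequality [8]. It is applied in a direction that moves the design and the random function together, leaving the responses almost unchanged.

*The prior.* Choose $\ell\asymp M^{-3/(2\bar\beta+1)}$ with $1/\ell$ an integer, and note that $M\ell\to\infty$. Let $\chi\neq0$ be a smooth function with compact support in $(0,1)$. Put

$$\chi_q(t)=\chi(t/\ell-q),\qquad \Delta_0=c_0\ell^{\bar\beta},\qquad H_\vartheta(t)=t+\Delta_0\sum_{q=0}^{1/\ell-1}\vartheta_q\chi_q(t).$$

For small $c_0$, we have $H_\vartheta\in\mathscr D$ whenever all $|\vartheta_q|\le1$. Draw the $\vartheta_q$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$.

Let $\mu$ be the function $Rt/2$ plus a combination of the $\varphi_{J,k}$. The coefficients are drawn independently from the same density, rescaled so that $\|\mu\|\le R$. It suffices to bound the Bayes risk from below, and we may assume that it is finite.

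Enumerate the basis of $V_m$ as $(e_l)$, and write $f=\sum_l\eta_le_l+f_0$. The $\eta_l$ are the random coefficients of $\mu$ and the variables $(bc_1)^{1/2}2^{-js}\xi_{j,k}$ with $j<m$. They are independent and centered, and $f_0$ is independent of $(\eta,\vartheta)$.

We have $\mathbb Ef(t)=Rt/2$, and the second moment kernel of $f$ is dominated by $C(K^0+K^1)$. Since $s>3/2$, the trajectories of $f$ are $C^1$.

*The direction.* Fix $q$ and put $\zeta=\Delta_0\chi_q/H_\vartheta'$. Then $\partial t_i/\partial\vartheta_q=-\zeta(t_i)$, and $\|\zeta^{(i)}\|_\infty\le C\Delta_0\ell^{-i}$ for $i\le r$. With $f_m=P_mf$, set

$$X=P_m(\zeta f_m')=\sum_lX_le_l,\qquad D=\frac{\partial}{\partial\vartheta_q}+\sum_lX_l\frac{\partial}{\partial\eta_l}.$$

Given $\vartheta$ and $f_0$, the coefficients are affine in $\eta$, say $X_l=X_l^0+\sum_{l'}B_{ll'}\eta_{l'}$.

Let $\mathsf p$ be the joint density of $(\underline Y,\vartheta,\eta)$ given $f_0$, and put $S=D\log\mathsf p+\sum_lB_{ll}$. Let $\phi_q=\chi_q/\|\chi_q\|$. The predictor $\hat g$ depends on $\underline Y$ only, and the prior densities vanish at the ends of their supports. Integration by parts in $(\vartheta_q,\eta)$ therefore gives

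$$\mathbb E[\langle\hat g-f,\phi_q\rangle S]=\mathbb E\langle X,\phi_q\rangle=\frac R2\,\mathbb E\langle P_m\zeta,\phi_q\rangle\ge c\Delta_0\ell^{1/2}. \tag{A.14}$$

The last inequality follows from $\langle\zeta,\phi_q\rangle\ge\Delta_0\|\chi_q\|/h_2$ and $\|\zeta-P_m\zeta\|\le C\Delta_0\ell^{1/2}(M\ell)^{-s}$. The first identity holds for bounded $\langle\hat g,\phi_q\rangle$, and extends by truncation once we know that $\mathbb ES^2<\infty$.

*The score.* We show that $\mathbb ES^2\le C$. Let $\varsigma$ and $\varsigma_l$ be the logarithmic derivatives of the prior densities at $\vartheta_q$ and $\eta_l$. Then

$$S=\varsigma+\sum_l(X_l\varsigma_l+B_{ll})+\sigma^{-1}\sum_i\varepsilon_i\,(X-\zeta f')(t_i). \tag{A.15}$$

The first term has bounded variance. Put $\Omega=\mathbb E\|\zeta f_m'\|_{\mathscr H}^2$. The second term of (A.15) equals

$$\sum_lX_l^0\varsigma_l+\sum_{l,l'}B_{ll'}(\varsigma_l\eta_{l'}+1_{l=l'}).$$

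Condition on $\vartheta$ and $f_0$. In the double sum, terms belonging to different unordered pairs are uncorrelated, and $\mathbb E(\varsigma_l\eta_{l'}+1_{l=l'})^2\le C\,\mathbb E\varsigma_l^2\,\mathbb E\eta_{l'}^2$. The second moment of this term is thus at most $C\sum_l\mathbb E\varsigma_l^2\,\mathbb EX_l^2$. Since $\mathbb E\varsigma_l^2\le C\|e_l\|_{\mathscr H}^2$, it is at most $C\Omega$.

For the third term, write

$$X-\zeta f'=-(I-P_m)(\zeta f_m')-\zeta\,(f-f_m)'.$$

By (A.11), $|((I-P_m)g)(\underline t)|_n\le CM^{-s}\|g\|_{\mathscr H}$. The first part therefore contributes at most $CnM^{-2s}\Omega\le C\Omega$. Also $\sup_t\mathbb E(f-f_m)'(t)^2\le CM^{3-2s}$, and the support of $\zeta$ contains $\mathcal O(n\ell)$ design points. The second part contributes at most $C\Delta_0^2\ell M^3$.

It remains to bound $\Omega$. By domination of the second moment kernel,

$$\Omega\le C\,\mathbb E\Big(\sum_k\|\zeta\varphi_{J,k}'\|_{H^s}^2+\sum_{j<m}\sum_k4^{-js}\|\zeta\psi_{j,k}'\|_{H^s}^2\Big).$$

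Put $\ell_j=\min(\ell,2^{-j})$. The product $\zeta\psi_{j,k}'$ has support of length $\mathcal O(\ell_j)$, and its $i$th derivative is $\mathcal O(\Delta_02^{3j/2}\ell_j^{-i})$ for $i\le r-1$. Since $s\le r-1$, interpolation gives

$$\|\zeta\psi_{j,k}'\|_{H^s}^2\le C\Delta_0^22^{3j}\ell_j^{1-2s}.$$

At most $C(1+2^j\ell)$ indices $k$ contribute at level $j$. The scaling functions obey the same bound with $j=J$. Summing separately over $2^j\le1/\ell$ and $1/\ell<2^j<M$, and using $s>3/2$, we obtain

$$\Omega\le C\Delta_0^2(\ell^{1-2s}+\ell M^3).$$

Both terms are bounded, because $2\bar\beta+1\ge2s$ and $\ell^{2\bar\beta+1}M^3\asymp1$. Hence $\mathbb ES^2\le C$.

By (A.14) and the Cauchy–Schwarz inequality, $\mathbb E\langle\hat g-f,\phi_q\rangle^2\ge c\Delta_0^2\ell$. The $1/\ell$ functions $\phi_q$ are orthonormal, so the Bayes risk is at least $c\Delta_0^2\asymp M^{-6\bar\beta/(2\bar\beta+1)}$. □

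**Proof of Corollary 4.1.** Note that $\Delta/\delta=M^{s-s^*}$. Under (6) we have $\bar\beta=\beta$, so (i) follows from Theorems 3.1 and 4.1. For $s\le3/2$ only part (i) of Theorem 4.1 is needed.

If $s<s^*$, Theorem 3.1 and Theorem 4.1(i) give $\mathbb E\|\check f-\hat f_\lambda\|^2\le Cn^{-c}MISE(\hat f_\lambda)$. The triangle inequality then gives (ii).

If $s>s^*$, then $6\bar\beta/(2\bar\beta+1)<2s-1$. For $\bar\beta=\beta$ this is the definition of $s^*$, and for $\bar\beta=s-1/2$ it reduces to $s>3/2$. Part (iii) follows from Theorem 4.1(ii) and (A.13). □

**Proof of Proposition 4.1.** Let $H_0$ be the identity. Let $H_1$ be the inverse of $u\mapsto u+\tau u(1-u)$, where $\tau=c_0n^{-1/4}$. Both belong to $\mathscr D$ for large $n$. Denote the corresponding probabilities by $\mathbb P_0$ and $\mathbb P_1$.

We first use the calculation behind the $n^{-1/4}$ rate for estimating a diffusion coefficient under noise [10]. With $Y_0=0$, the increments $Y_i-Y_{i-1}$ have under $\mathbb P_0$ a covariance matrix $\Sigma_0$ with eigenvalues

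$$\frac bn+4\sigma^2\sin^2\frac{(2l-1)\pi}{4n+2},\qquad l=1,\dots,n.$$

Under $\mathbb P_1$ their covariance $\Sigma_1$ differs from $\Sigma_0$ by a diagonal matrix of norm at most $b\tau/n$. Hence

$$\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_{HS}^2\le C\tau^2\sum_l(1+l^2/n)^{-2}\le Cc_0^2.$$

For small $c_0$, the Gaussian entropy formula and Pinsker's inequality show that the two laws of $\underline Y$ are within $1/100$ in total variation.

Let $\tilde Y$ be the step function of the means of about $\sqrt n$ consecutive responses. Under $\mathbb P_\iota$ we have $\mathbb E\|\tilde Y\circ H_\iota-f\|^2\le Cn^{-1/2}$. Let $\varrho^2$ be $n^{-1/2}$ plus the maximal MISE of a blind predictor $\hat g$. By Markov's inequality, for a suitable $C$,

$$\mathbb P_\iota(\|\hat g-\tilde Y\circ H_\iota\|>C\varrho)\le\tfrac1{100}\quad(\iota=0,1),\qquad \mathbb P_0(\|\tilde Y-f\|>C\varrho)\le\tfrac1{100}.$$

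The event with $\iota=1$ depends on $\underline Y$ only, so its $\mathbb P_0$-probability is at most $2/100$. Composition with $H_1$ is bounded on $L_2$. Therefore $\|f-f\circ H_1\|\le C'\varrho$ with $\mathbb P_0$-probability at least $96/100$.

On the other hand, $T=\|f-f\circ H_1\|^2$ has mean $b\int_0^1|t-H_1(t)|\,dt=b\tau/6$. By Gaussianity, $\mathbb ET^2\le3(\mathbb ET)^2$. The Paley–Zygmund inequality gives $\mathbb P_0(T\ge b\tau/12)\ge1/12$. The two events must intersect, so $\varrho^2\ge c\tau$. Since $n^{-1/2}=o(\tau)$, the result follows. □
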